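# The Worst-Case Iteration Count of KL-Regularized Self-Play in Deterministic Finite-Length Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play with reverse Kullback–Leibler (KL) regularization and entropy regularization is known to converge in finite-length games (Ota et al., 2026). We determine how strong a rate can accompany this guarantee. We consider tabular updates with exact action values, started from the uniform policy, on deterministic perfect-information win/draw/loss games of length at most $H$ with at most $m$ moves per state. For fixed $m\ge2$ and any fixed KL coefficient $\beta>0$, the worst-case number of iterations needed for constant accuracy without entropy regularization is

$$\exp\Big((1+o(1))\sqrt{H\ln H\,\ln m}\Big).$$

With a sufficiently small entropy coefficient $\alpha=O(1/\ln H)$, it is the smaller of this quantity and $1/\alpha$, up to a factor $O(H)$. The lower bound holds for games with alternating moves, in which the agent prefers a losing first move to a winning one from the first update until the stated time.

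## 1. Introduction

Strong agents for board games are usually trained with look-ahead search. Ota et al. (2026) showed that a search-free method, KLENT, can be competitive. Its update combines a KL penalty with coefficient $\beta$ and an entropy bonus with coefficient $\alpha$. For finite-length games and $\alpha>0$, they proved convergence by backward induction.

Their theorem gives no iteration bound. Its proof uses the contraction factor $\beta/(\alpha+\beta)$, which tends to one as the entropy bonus is removed. In single-agent problems this loss of contraction is harmless, because the KL-only update has a polynomial rate at every constant step size. In the self-play experiments of Ota et al., however, the KL-only variant performs markedly worse. This leads to our question: *how many iterations can regularized self-play need in a game of length $H$, and must the answer deteriorate as $\alpha\to0$?*

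Write $F(H)=\exp\sqrt{H\ln H\,\ln m}$. For exact tabular updates from the uniform policy on deterministic win/draw/loss games, with $\beta$ and the branching factor $m$ fixed, our contributions are the following.

1. We construct games that require $\min\{\beta/(2\alpha),\,F(H)^{1-o(1)}\}$ iterations. Thus the convergence theorem cannot be strengthened to a bound polynomial in $H$ and $\ln(1/\alpha)$.
2. For sufficiently small $\alpha=O(1/\ln H)$, we show that $\min\{O(H/\alpha),\,F(H)^{1+o(1)}\}$ iterations suffice. This includes $\alpha=0$, which the earlier theorem excludes.

At $\alpha=0$ the bounds match, including the constant in the exponent. They are asymptotic worst-case statements and make no prediction about a particular board game.

## 2. Problem Setting

A *game* is a finite rooted tree. Each nonterminal state belongs to Max or Min and has between $1$ and $m$ children, called its moves. Each terminal state has a payoff to Max in $\{-1,0,1\}$. The *length* of a game is its height. A game is *alternating* if consecutive nonterminal states have different owners. Acyclic game graphs are covered as well, since unfolding them into trees does not change the dynamics below.

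We identify a state $x$ with the subgame rooted at it and write $V_x^*$ for its minimax value. A move from $x$ to $a$ is *optimal* if $V_a^*=V_x^*$. A policy is *$\varepsilon$-optimal* if either player, using it from any state against any opponent, obtains in expectation at least that player's minimax value minus $\varepsilon$.

We write $[1],[0],[-1]$ for the terminal games. The game $-x$ is obtained from $x$ by exchanging owners and negating payoffs. The games $x\vee y$ and $x\wedge y$ begin with a choice between $x$ and $y$, made by Max and by Min respectively.

## 3. Related Work

### 3.1 Regularized Policy Optimization

The update studied here is an instance of magnetic mirror descent (Sokota et al., 2023). Vieillard et al. (2020) express it as a softmax of averaged action values, and we use that form.

For a single agent it converges linearly when entropy is included in the returns (Cen et al., 2022). At $\alpha=0$ it is natural policy gradient, whose rate at a constant step size is polynomial in the horizon and independent of the number of states (Agarwal et al., 2021). Barua and Khodadadian (2026) give a polynomial lower bound for finite horizons. Our result shows that the single-agent guarantee does not extend to two players. The exponential lower bound of Li et al. (2023) concerns ordinary softmax policy gradient, which is a different update.

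### 3.2 Self-Play in Two-Player Games

The closest result is the finite-length theorem of Ota et al. (2026). Zhang et al. (2022) obtain polynomial rates for averaged policies in Markov games with tuned step sizes, and they observe numerically that on-policy value updates can be slow.

Accumulated payoffs cause exponential delays in potential games (Panageas et al., 2023; Anagnostides et al., 2026) and slow last iterates in matrix games (Cai et al., 2024). Our construction exploits the same inertia in zero-sum games of perfect information. Other algorithms have their own lower bounds, including double oracle (Zhang and Sandholm, 2024) and tree search on chains (Coquelin and Munos, 2007; Orseau and Munos, 2024). We know of no earlier superpolynomial lower bound in the game length for the exact update studied here.

We borrow two proof ideas. One is the mixability gap of exponential weights (de Rooij et al., 2014). The other is that depth limits the number of oscillations a network can produce (Telgarsky, 2016).

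## 4. KL and Entropy Regularized Self-Play

### 4.1 Policy Update Rule

Let $V_x^n$ be the expected payoff to Max from $x$ when both players follow $\pi_n$. The policy $\pi_0$ is uniform, and all states are updated simultaneously by the KLENT rule

$$\pi_{n+1}(a|x)\propto\exp\left(\frac{\pm V_a^n+\beta\ln\pi_n(a|x)}{\alpha+\beta}\right).\tag{1}$$

The sign is $+$ at Max states and $-$ at Min states. The sequence $(V_x^n)_n$ depends only on the subgame $x$, and $V_{-x}^n=-V_x^n$.

### 4.2 Cumulative Scores

Put

$$w_n=\min\{(1+\alpha/\beta)^n,\,2\},\qquad \theta_n=\beta w_n,\qquad t_n=\sum_{i<n}w_i.$$

Iteration $n$ occupies the time interval $[t_n,t_{n+1})$, on which we set $V_x(t)=V_x^n$. The *score* of $x$ is $S_x(t)=\int_0^tV_x$. We analyze the process

$$\pi_n(a|x)\propto\exp\big(\pm S_a(t_n)/\theta_n\big).\tag{2}$$

Unrolling (1) gives (2) as long as the cap on $w_n$ is inactive. The two processes therefore agree for $n\le\beta/(2\alpha)$, and for all $n$ when $\alpha=0$. Note that $n\le t_n\le2n$.

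## 5. Theoretical Analysis

Fix $\beta>0$ and $m\ge2$, and read $\beta/0$ as $\infty$. The $o(1)$ terms vanish as $H\to\infty$, uniformly in $\alpha$.

### 5.1 Upper Bound

**Theorem 5.1.** Fix $\varepsilon\in(0,1/8]$ and let $0\le\alpha\le1/(2\ln(2mH/\varepsilon))$. On every game of length at most $H$, the iterate $\pi_n$ of (1) is $\varepsilon$-optimal for all

$$n\ \ge\ \min\Big\{H\big\lceil3(1+\beta/\alpha)\big\rceil,\ F(H)^{1+o(1)}\Big\}.$$

The first term quantifies the induction of Ota et al. With their coefficients $(\alpha,\beta)=(0.03,0.1)$ and $\varepsilon=1/8$, it equals $13H$ and applies whenever $mH\le10^6$.

The second term needs a different argument. The score of a state is close to the best score among its children, except for a loss incurred when their values oscillate. Suppose the lowest $h$ levels have converged by time $T$. After that time, the next $k$ levels can create only $O(m^k)$ oscillations. For $k\approx\log_mT$, each of these levels loses $O(T)$ in total, so all of them converge by time $O(kT)$. Thus $\log_mT$ further levels multiply the convergence time by $O(\ln T)$. Appendix B gives the proof.

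### 5.2 Lower Bound

**Theorem 5.2.** For all sufficiently large $H$ and every $\alpha\ge0$, there is an alternating game of length at most $H$ with the following property. The first player has one winning move and one losing move, and the iterates of (1) satisfy

$$\pi_n(\text{winning move})\le\frac1{1+e^{n/(10\beta)}}\qquad\text{for all }n\le\min\Big\{\frac{\beta}{2\alpha},\ F(H)^{1-o(1)}\Big\}.$$

In this range, each iterate loses a won game against a perfect opponent with probability at least $1/2$. So does any mixture of the iterates. For $n\ge1$, the greedy policy of $\pi_n$ loses with certainty.

The proof, in Appendix C, shows that each stage of the upper bound can be attained. It uses *traps*, which are won games whose scores stay negative for a prescribed time. Traps lasting up to time $T$ can be combined, in about $\log_mT$ levels, to realize $2^{\Omega(T)}$ patterns of oscillation. By counting, two of the resulting games have nearly equal scores but frequently different values. Choosing between these two costs $\Omega(T)$ in score. Repeating this choice $k$ times gives traps lasting for time $\Omega(kT)$.

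## 6. Conclusions

At a fixed KL coefficient, exact self-play without entropy takes $F(H)^{1+o(1)}$ iterations in the worst case. An entropy coefficient of order $1/\ln H$ reduces this to $O(H\ln H)$. Entropy regularization therefore gives a superpolynomial speedup even when every action value is known exactly and no exploration is needed.

The results have several limitations. For intermediate $\alpha$, a factor $O(H)$ separates our bounds. The hard games depend on $(\alpha,\beta)$, and we claim no superpolynomial bound in their number of states. We do not treat chance moves or estimated action values. Finally, it matters that $\beta$ is fixed, since letting it grow linearly with $H$ also gives a polynomial rate (Remark B.2).

# Appendix

Unless stated otherwise, we work with process (2). Implicit constants may depend on $\beta$, $m$, $\varepsilon$, and the integer $d$ fixed in Appendix C. They never depend on $\alpha$ or on the game.

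## A. Local Estimates

**Definition A.1.** At a Max state $x$, let $\xi_n=(S_a(t_n))_a$ be the vector of its children's scores, and let $\Phi_\theta(\xi)=\theta\ln\sum_ae^{\xi_a/\theta}$. The *mixability gap* and its sum over a time interval $I$ are

$$r_n=\Phi_{\theta_n}(\xi_{n+1})-\Phi_{\theta_n}(\xi_n)-w_nV_x^n,\qquad R_x(I)=\sum_{t_n\in I}r_n.$$

At a Min state put $R_x=R_{-x}$. Let $\mathrm{TV}_x(I)$ be the total variation of $V_x$ on $I$.

A child *trails* a sibling by $g$ if the sibling's score is better for the mover by at least $g$. A state $x$ is *straight* on $I$ if $\int_I|V_x-\sigma|=O(1)$ for some $\sigma\in\{-1,1\}$.

Since $|V_x|\le1$, a state is straight on $[p,q]$ whenever $S_x(q)-S_x(p)=\pm(q-p)+O(1)$. Since each iteration lasts at least one unit of time, straightness implies $\mathrm{TV}_x(I)=O(1)$.

**Lemma A.2 (One state).** Let $x$ be nonterminal, and let $a$ range over its children.

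(a) We have $0\le R_x(I)\le4+\int_I(\max_aV_a-\min_aV_a)$. Moreover,

$$S_x(t)=\begin{cases}\max_aS_a(t)-R_x([0,t))+O(1)&\text{at a Max state},\\ \min_aS_a(t)+R_x([0,t))+O(1)&\text{at a Min state}.\end{cases}$$

(b) A child that trails a sibling by $g$ at time $t$ is played at that time with probability $O(e^{-g/(2\beta)})$. If all other children trail one child by $g$ at time $t_n$, then $r_n=O(e^{-g/(2\beta)})$.

(c) Both $\mathrm{TV}_x(I)$ and $R_x(I)$ are at most $\sum_a\mathrm{TV}_a(I)+O(1)$.

(d) If $x$ has two children and one of them is straight on $I$, then $R_x(I)=O(1)$.

*Proof.* By negation we may assume that Max moves at $x$. Put

$$q_n=(V_a^n)_a,\qquad\tilde\pi_n=\nabla\Phi_{\theta_n}(\xi_{n+1}),\qquad\delta_n=\langle\tilde\pi_n-\pi_n,q_n\rangle.$$

Since $\pi_n=\nabla\Phi_{\theta_n}(\xi_n)$ and $\xi_{n+1}=\xi_n+w_nq_n$, convexity gives $0\le r_n\le w_n\delta_n$.

Let $p=\nabla\Phi_\theta$ have entropy $\mathcal H\le\ln m$. Then $\partial_\theta\Phi_\theta=\mathcal H$ and $\partial_\theta p_a=-p_a(\ln p_a+\mathcal H)/\theta$. As $\theta_n$ is nondecreasing in $[\beta,2\beta]$, it follows that

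$$\sum_n\big|\Phi_{\theta_{n+1}}(\xi_{n+1})-\Phi_{\theta_n}(\xi_{n+1})\big|=O(1),\qquad\sum_n\|\pi_{n+1}-\tilde\pi_n\|_1=O(1).\tag{3}$$

(a) The first claim holds because $\delta_n$ is at most the range of $q_n$. For the second, sum the definition of $r_n$ and use (3) together with $0\le\Phi_\theta(\xi)-\max_a\xi_a\le\theta\ln m$.

(b) A score difference changes by at most $4$ during one iteration. The probability bound therefore holds for both $\pi_n$ and $\tilde\pi_n$, and $r_n\le2\|\tilde\pi_n-\pi_n\|_1$.

(c) We have

$$V_x^{n+1}-V_x^n=\delta_n+\langle\pi_{n+1}-\tilde\pi_n,q_n\rangle+\langle\pi_{n+1},q_{n+1}-q_n\rangle.\tag{4}$$

Let $P_x$ be the total decrease of $V_x$ on $I$, so that $|\mathrm{TV}_x(I)-2P_x|\le2$. Since $\delta_n\ge0$, (3) and (4) give $P_x\le\sum_aP_a+O(1)$. Summing (4) gives $\sum_{t_n\in I}\delta_n\le\sum_aP_a+O(1)$. Both claims follow.

(d) Let $a$ be the straight child, with $\sigma=-1$; the other sign is symmetric. Let $p_n$ and $\tilde p_n$ be the probabilities of its sibling under $\pi_n$ and $\tilde\pi_n$. Then $\tilde p_n-p_n\ge-w_n(V_a^n+1)/(4\beta)$, so the negative parts of these differences sum to $O(1)$ over $I$. Their signed sum is $O(1)$ by (3). Hence $R_x(I)\le4\sum|\tilde p_n-p_n|=O(1)$. ∎

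**Lemma A.3 (Recurrence).** Suppose $l_i\to\infty$, $l_{i+1}-l_i\sim\ln l_i$, and $h_{i+1}-h_i\sim\kappa l_i$ with $\kappa>0$. Then $l_i\sim\sqrt{h_i\ln h_i/\kappa}$ and $h_{i+1}\sim h_i$.

*Proof.* The increments of $l_i^2/\ln l_i$ are asymptotic to $2l_i$. By the Stolz–Cesàro theorem, $h_i\sim\kappa l_i^2/(2\ln l_i)$. Thus $\ln h_i\sim2\ln l_i$, and both claims follow. ∎

## B. Details of the Upper Bound

Call $(h,T)$ *settled* if every game $x$ of length at most $h$ satisfies $|V_x(t)-V_x^*|\le e^{-(t-T)/(2\beta)}$ for all $t\ge T$.

**Lemma B.1.** There is a constant $C\ge2$ with the following property. If $(h,T)$ is settled, $T\ge m$, and $k=\lfloor\log_mT\rfloor$, then $(h+k,CkT)$ is settled. Moreover, in games of length at most $h+k$, every suboptimal move trails every optimal move by $t-CkT$ at time $t$.

*Proof.* A state of height at most $h$ has $\mathrm{TV}_x([T,\infty))=O(1)$, and $|S_x(t)-tV_x^*|=O(T)$ for all $t$.

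Consider a state of height $h+j$ with $1\le j\le k$. By induction using Lemma A.2(c), both $\mathrm{TV}_x$ and $R_x$ are $O(m^j)=O(T)$ on $[T,\infty)$. By Lemma A.2(a), also $R_x([0,T))=O(T)$. Applying Lemma A.2(a) at each of these $k$ levels gives $|S_x(t)-tV_x^*|\le E$ for all $t$, with $E=O(kT)$.

Distinct minimax values differ by at least $1$, so suboptimal moves trail optimal ones by $t-2E$. A union bound over these $k$ levels and Lemma A.2(b) give, for $t\ge T$,

$$|V_x(t)-V_x^*|\le e^{-(t-T)/(2\beta)}+O(k)\,e^{-(t-2E)/(2\beta)}.$$

For large $C$, this is at most $e^{-(t-CkT)/(2\beta)}$. ∎

*Proof of Theorem 5.1.* **Step 1: An invariant condition.** Consider process (1) and put $\Gamma=\ln(2mH/\varepsilon)$. Call a state *locked* if each optimal move there is at least $e^\Gamma$ times as likely as each suboptimal move. A locked state makes a suboptimal move with probability at most $\varepsilon/(2H)$. If all states of a subgame are locked, its policy is therefore $\varepsilon$-optimal and its value is within $\varepsilon$ of the minimax value.

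Let $\Lambda_n$ be the log-ratio of the probabilities of an optimal and a suboptimal move at one state. Then

$$\Lambda_{n+1}=\frac{\beta\Lambda_n+\gamma_n}{\alpha+\beta},$$

where $\gamma_n\ge-2$ is the difference of their values to the mover. If all states below are locked, then $\gamma_n\ge3/4$. Since $\alpha\Gamma\le1/2$, once all states are locked they remain so.

**Step 2: The first bound.** Let $\alpha>0$ and $n_0=\lceil3(1+\beta/\alpha)\rceil$. We always have $\alpha\Lambda_n\ge-2$. If the states below have been locked for the last $n_0$ iterations, then $\alpha\Lambda_n\ge\frac34-\frac{11}4e^{-3}>\frac12$. By induction on height, all states are locked from iteration $Hn_0$ on.

**Step 3: The second bound.** Iterate Lemma B.1 from the settled pair $(0,m)$, and apply Lemma A.3 with $l_i=\ln T_i$ and $\kappa=1/\ln m$. This gives $T_H=F(H)^{1+o(1)}$ such that, in process (2), suboptimal moves trail optimal ones by $t-T_H$ in all games of length at most $H$. That process is locked everywhere at iteration $n_1=\lceil T_H+2\beta\Gamma\rceil$.

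If $n_1\le\beta/(2\alpha)$, the same holds for process (1), and Step 1 applies. Otherwise $\beta/\alpha<2n_1$, and Step 2 gives the bound $O(Hn_1)=F(H)^{1+o(1)}$. ∎

**Remark B.2.** For $\alpha=0$, Hoeffding's lemma gives the standard estimate $r_n\le1/(2\beta)$. Hence $|S_x(n)-nV_x^*|\le H(\beta\ln m+n/(2\beta))$. With $\beta=2H$, all states are locked after $O(H^2)$ iterations.

## C. Details of the Lower Bound

We keep all games alternating by inserting a forced move whenever a state and its child have the same owner. This changes no values or scores. Each use of $\vee$ or $\wedge$ then adds at most $2$ to the length.

### C.1 Traps

Let $\tau(x)=\int_0^\infty(1-V_x)$. Every game satisfies $S_x(t)\ge t-\tau(x)$.

**Definition C.1.** A game $x$ with $\tau=\tau(x)\in[10,\infty)$ is a *trap* if

- (T1) $S_x(t)\le-t/10$ for $0\le t\le0.6\tau$, and
- (T2) $1-V_x(t)\le\tau t^{-3}$ for $t\ge0.6\tau$.

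By Lemma B.1, $V_x(t)\to V_x^*$, so a trap has minimax value $1$. Integrating (T2) shows that it is straight on $[0.6\tau,\infty)$ and that

$$S_x(t)\le\max\{-t/10,\ t-\tau+1\}\ \text{ for all }t,\qquad S_x(t)\le-t/10\ \text{ for }t\le0.8\tau.\tag{5}$$

A *resignation step* replaces $x$ by $x\vee[-1]$.

**Lemma C.2 (Resignation).** There is a constant $b$ such that the following hold.

(a) If $\tau(x)<\infty$, a resignation step increases $\tau$ by an amount in $[\beta\ln2,\,b]$.

(b) A resignation step maps a trap with sufficiently large $\tau$ to a trap.

(c) Suppose $S_x(t)\le-t/10+C$ on $[0,t']$, where $t'\ge1$. After a number of resignation steps depending only on $C$ and $\beta$, the score is at most $-t/10$ on $[0,t']$.

(d) For all sufficiently large $l$, applying $l$ resignation steps to $[1]$ gives a trap.

*Proof.* Let $x'=x\vee[-1]$. The function $U_x(t)=S_x(t)+t$ is nonnegative and nondecreasing. The probability $\rho(t)$ of resigning at $x'$ is at least $1/(1+e^{U_x(t)/\beta})$ and is $O(e^{-U_x(t)/(2\beta)})$. Since $U_x(t)-U_{x'}(t)=\int_0^t\rho\,dU_x$, we obtain (a), as well as

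$$U_{x'}\le\psi(U_x),\qquad\psi(u)=\beta\ln\frac{1+e^{u/\beta}}2.$$

(b) Condition (T1) follows from $S_{x'}\le S_x$ and (5). For $t\ge0.6\tau(x)$ we have $U_x(t)\ge2t-\tau(x)\ge t/3$. Thus $1-V_{x'}(t)\le\tau(x)t^{-3}+O(e^{-t/(6\beta)})$. By (a), this is at most $\tau(x')t^{-3}$ when $\tau(x)$ is large.

(c) The $i$-th iterate of $\psi$ is $\beta\ln(1+2^{-i}(e^{u/\beta}-1))$. If $2^{-i}e^{C/\beta}\le1-e^{-0.9/\beta}$, it maps $0.9t+C$ to at most $0.9t$ for every $t\ge1$. Scores are linear on $[0,1]$, which covers the remaining times.

(d) Let $U_i$ belong to the game after $i$ steps, and let $t^*$ be the first time of the form $t_n$ at which $U_l\ge1/2$. From then on, $U_{l-j}\ge U_l+j\eta$ for $0\le j\le l$, where $\eta=1/2-\psi(1/2)>0$. At each time $t_n\ge t^*$, the probability of reaching $[1]$ is therefore at least

$$\prod_{j\ge1}\big(1+e^{-(U_l+j\eta)/(2\beta)}\big)^{-1}\ge\exp\big(-O(e^{-U_l/(2\beta)})\big).$$

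Hence $U_l$ grows at a rate bounded below after $t^*$, and $1-V(t)=O(e^{-\eta'(t-t^*)})$ for a constant $\eta'>0$. It follows that $\tau=2t^*+O(1)$. By (a), $\tau\to\infty$ with $l$, so (T2) holds for large $l$.

Up to the iteration time preceding $t^*$ we have $U_l<1/2$. Together with linearity on $[0,1]$, this gives $U_l(t)\le0.9t$ there. From that time until $0.6\tau$, we have $U_l(t)\le2(t-t^*)+O(1)\le t/3+O(1)\le0.9t$. This proves (T1). ∎

Call $(h,T)$ *attained* if for every real $z\in[T/25,T]$ there is an alternating trap $x_z$ of length at most $h$ with $\tau(x_z)\in[z,z+b]$. By Lemma C.2(a) and (d), every sufficiently large $T$ belongs to some attained pair.

In Sections C.2 and C.3, fix an integer $d\ge1$ and an attained pair $(h,T)$ with $T$ sufficiently large. Put

$$N=T/2000,\qquad s_0=100N,\qquad s_1=102N.$$

### C.2 Games with Prescribed Oscillations

Let $Z\subset[101N,102N]$ be finite and nonempty. A *zigzag on $Z$* is a continuous function $f$ on $[s_0,\infty)$ that changes sign at each point of $Z$ and satisfies $|f(t)|=\mathrm{dist}(t,Z\cup\{s_0\})$. Its *entry sign* is its sign before $\min Z$. Its *exit sign* is its sign after $\max Z$.

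**Lemma C.3 (Gluing).** Let $f_1,\dots,f_k$ be zigzags on sets $Z_1<\dots<Z_k$ separated by distances at least $g$, where $0<g\le N$. Suppose the exit signs of $f_1,\dots,f_{k-1}$ and the entry signs of $f_2,\dots,f_k$ are all negative.

Then $\max_if_i$ is a zigzag on $\bigcup_iZ_i$, with the entry sign of $f_1$ and the exit sign of $f_k$. The function $f_i$ exceeds all the others by at least $g$ on the convex hull of $Z_i$, and by at least $g/2$ within distance $g/4$ of that hull. The symmetric statement holds for positive signs and the minimum.

*Proof.* On an interval where $f_i$ is positive, the other functions are negative, so the interval contains none of their zeros. There the maximum is the distance to $\bigcup_lZ_l\cup\{s_0\}$. Where no function is positive, the maximum is minus this distance. This proves the first claim.

On the hull of $Z_i$, every point of $Z_l\cup\{s_0\}$ with $l\ne i$ is at least $g$ farther away than the nearest point of $Z_i$. Thus $f_l\le-|f_i|-g$ there. The last claim follows because zigzags are $1$-Lipschitz. ∎

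**Lemma C.4 (All sign patterns).** There are $\nu=\Omega(N)$ intervals $I_1,\dots,I_\nu\subset[s_0,s_1-2]$, at mutual distance greater than $2$, with the following property. For every $\omega\in\{-1,1\}^\nu$ there is an alternating game $c=c_\omega$ of length at most $h+(1+9/d)\log_mN+O(1)$ such that

(i) $\int_0^{s_0}|V_c|=O(1)$;

(ii) $S_c(t)=s_1-t+O(1)$ for $t\ge s_1$;

(iii) the average of $\omega_iV_c$ over $I_i$ is at least $1/2$ for every $i$.

*Proof.* **Step 1: Atoms.** For $z\in[101N,102N]$, define

$$A_z=x_z\vee\big([0]\wedge(-x_{s_0})\big).$$

We call $A_z$ and $-A_z$ the *atoms at $z$*. On $[0,s_0]$, (5) bounds the scores of $x_{s_0}$ and $x_z$ above by $1-\min\{t,s_0-t\}/10$. Apply Lemma A.2(b) first to the inner state, whose score is then $O(1)$, and next to the outer state. Both have $R([0,s_0])=O(1)$, and

$$|V_{A_z}(t)|=O\big(e^{-\min\{t,\,s_0-t\}/(20\beta)}\big)\qquad(t\le s_0).\tag{6}$$

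Both traps are straight after $s_0$. Lemma A.2(a) and (d) therefore give

$$S_{A_z}(t)=\max\{t-z,\ s_0-t\}+O(1)\qquad(t\ge s_0).$$

So the scores of the two atoms at $z$ are within $O(1)$ of the two zigzags on $\{z\}$. In particular, an atom is straight on each of two intervals that cover $[s_0,\infty)$.

Values are convex combinations of children's values. Hence every state built from atoms satisfies (6) with the same constant, and has $S(s_0)=O(1)$ and $R([0,s_0])=O(1)$.

**Step 2: Construction.** Let $M=m^d$ and $g_j=jW$, where $W$ is a large constant chosen below. We define games called *combs*. Each has a zigzag whose zero set $Z$ lies in an interval called its *cell*. A comb of level $0$ is either atom at a point $z$, with cell $\{z\}$.

An atom can always be glued to either side of a game that has a zigzag. Use $\vee$ if the zigzag's sign on that side is negative and $\wedge$ otherwise, and choose the atom's sign to satisfy Lemma C.3. This reverses the sign on that side and preserves the sign on the other.

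To build a comb of level $j$, put $g=g_j$. Take $M$ combs $X_i$ of level $j-1$ whose cells $[p_i,q_i]$ are consecutive, with gaps of length $5g$.

1. Glue to $X_i$ an atom at $p_i-g$ and then an atom at $q_i+g$. Call the result $Y_i$.
2. Take a complete alternating $m$-ary tree of depth $d$. Prescribe the exit sign of leaf $i$ and the entry sign of leaf $i+1$ to be negative if Max owns their lowest common ancestor, and positive otherwise. Prescribe the two outermost signs to be positive.
3. Give $Y_i$ the signs prescribed for leaf $i$ by gluing atoms at $p_i-2g$ and $q_i+2g$ where needed. Place the result at leaf $i$.

Lemma C.3 applies with separation $g$ at every added state $v$ and assigns it a zigzag $f_v$. The new cell is $[p_1-2g,\,q_M+2g]$.

Each level adds at most $d+9$ to the length of the game, and at most $d+4$ unforced moves to any play. The cell lengths satisfy $L_j\le M(L_{j-1}+5jW)$ with $L_0=0$, so $L_j\le20WM^j$.

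Let $J$ be the largest integer with $20WM^J\le N/2$. Build a comb of level $J$ whose cell starts at $101N$. Its $\nu=M^J$ atoms of level $0$ sit at points $z_1<\dots<z_\nu$, which do not depend on the signs of these atoms. Take the $i$-th one to be $\omega_iA_{z_i}$. Since $T$ is large, $g_J\le N/2$.

**Step 3: Scores follow the zigzags.** We claim that, for large $W$, every added state has $R_v([0,\infty))\le C_1$, where $C_1$ does not depend on $W$. We argue in the order of construction. While level $j$ is being built, the claim for earlier states and Lemma A.2(a) give

$$|S_v-f_v|\le C_2j\le g_j/8\quad\text{on }[s_0,\infty)\tag{7}$$

for those states and for all atoms. Here $C_2$ depends on $C_1$ but not on $W$, and we take $W\ge8C_2$. The $O(1)$ terms in the rest of this step depend on neither $C_1$ nor $W$.

A state added by gluing an atom has $R([0,\infty))=O(1)$, by Step 1 and Lemma A.2(d).

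Next consider $Y=Y_i$, built from $X=X_i$ with cell $[p,q]$, and put $t'=(s_0+p-g)/2$. Up to $O(1)$, the score $S_Y$ is given by the two max/min operations that define $f_Y$, with $f_X$ replaced by $S_X$. On $[t',p-g)$, the zigzags of $X$ and of the left atom have opposite signs, and $|f_X|\ge g$. By (7), the inner operation selects the atom with or without the replacement. On $(q+g,\infty)$, the outer operation selects the right atom for the same reason.

Thus $S_Y=f_Y+O(1)$ on these two intervals, and also at $s_0$ by Step 1. The function $f_Y$ has constant slope $\pm1$ on each of $[s_0,t']$, $[t',p-g]$ and $[q+g,\infty)$. Hence $Y$ is straight on each of them.

Finally, let $v$ be a state of the depth-$d$ tree. Remove from $[s_0,\infty)$ the intervals $[p_i-g,q_i+g]$ for all $Y_i$ below $v$. On each of the at most $M+1$ remaining intervals, these $Y_i$ and all atoms have total variation $O(1)$. Applying Lemma A.2(c) through at most $d+2$ levels of unforced moves gives $R_v=O(1)$ there.

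On a removed interval, all other children of $v$ trail the child containing $Y_i$ by $g/2$, by Lemma C.3 and (7). By Lemma A.2(b), the removed intervals contribute $O(WM^je^{-jW/(4\beta)})$. For large $W$, this is at most $1$ for every $j\ge1$. The claim follows.

**Step 4: Conclusion.** Let $X$ be the comb of level $J$ and put $c=X\wedge(-A_{s_1})$. Since $X$ has positive exit sign, this is a gluing with separation $N/2$. Property (i) follows from (6). Property (ii) follows from (7) and Lemma A.2(a) and (d).

Let $I_i=[z_i,z_i+W/4]$. At times in $I_i$, Lemma C.3 and (7) show that any move at level $j$ that leaves the path to the $i$-th atom trails by $g_j/4$. The play from $c$ therefore misses that atom with probability

$$O\Big(\sum_{j\ge1}e^{-jW/(8\beta)}\Big)+e^{-\Omega(N)}\le\frac18.$$

The atom is straight on $I_i$ with slope $\omega_i$. So the average of $\omega_iV_c$ over $I_i$ is at least $3/4-O(1/W)\ge1/2$. With $W$ now fixed, $\nu>N/(40WM)=\Omega(N)$. ∎

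### C.3 Lengthening a Trap

At a Max state with two children whose score difference at time $t_n$ is $\Delta_n$, the mixability gap is

$$r_n=\phi_n(\Delta_{n+1})-\phi_n(\Delta_n)-\phi_n'(\Delta_n)(\Delta_{n+1}-\Delta_n),\qquad\phi_n(\Delta)=\theta_n\ln(1+e^{\Delta/\theta_n}).\tag{8}$$

**Lemma C.5 (A costly choice).** Two of the games $c,c'$ in Lemma C.4 satisfy $|V_c-V_{c'}|\le N^{-3}$ on $[0,\sqrt N]$ and

$$\Omega(N)\le D\le5N,\qquad\text{where }D=R_{c\vee c'}([0,s_1)).$$

*Proof.* Label each $\omega$ by the numbers $\lfloor S_{c_\omega}(iK)\rfloor$ for $iK\le s_1$ and $\lfloor N^3V_{c_\omega}^n\rfloor$ for $t_n\le\sqrt N$. For a large constant integer $K$ and large $N$, the number of labels is at most

$$(2K+3)^{s_1/K}\,(2N^3+2)^{\sqrt N+1}\le2^{\nu/4}.$$

Some label is therefore shared by at least $2^{3\nu/4}$ patterns. A Hamming ball of radius $\nu/10$ contains at most $2^{\nu/2}$ patterns. So two patterns with the same label differ in more than $\nu/10$ coordinates. Let $c,c'$ be their games.

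Equality of labels gives the first claim, and also $|S_c-S_{c'}|\le2K+1$ on $[0,s_1]$. By (iii), each differing coordinate supplies a distinct iteration with $|V_c^n-V_{c'}^n|\ge1$. On $[-2K-1,2K+1]$, the second derivatives $\phi_n''$ are bounded below by a positive constant. By (8), each such iteration contributes $\Omega(1)$ to $D$. The upper bound on $D$ follows from (i) and Lemma A.2(a). ∎

**Lemma C.6 (Delay).** For every alternating trap $x$ with $\tau=\tau(x)\ge1000N$, there is an alternating trap $x^+$ with $\tau(x^+)=\tau+D+O(1)$. Its length exceeds the largest of the lengths of $x$, $c$, $c'$ and $x_{150N}$ by $O(1)$.

*Proof.* Define

$$u=x\vee c,\qquad u'=x\vee c',\qquad y=u\vee u',\qquad v=y\wedge x_{150N}.$$

We use the following observation twice. A game with property (i) has score at least $-t/50-O(1)$ on $[0,s_1]$. By (5), its score there exceeds those of $x$ and $x_{150N}$ by at least $t/20-O(1)$.

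**Step 1: The states $u$ and $u'$.** By the observation and Lemma A.2(b), we have $R_u([0,s_1])=O(1)$ and

$$|V_u(t)-V_c(t)|=O(e^{-t/(40\beta)})\qquad(t\le s_1).\tag{9}$$

After $s_1$, the child $c$ is straight by (ii). Lemma A.2(a) and (d) give

$$S_u(t)=\max\{S_x(t),\,s_1-t\}+O(1)\qquad(t\ge s_1).\tag{10}$$

The same statements hold for $u'$ and $c'$.

**Step 2: The state $y$ before $s_1$.** On $[0,\sqrt N]$, the scores of $c$ and $c'$ differ by at most $N^{-5/2}$, so $|V_u-V_{u'}|=O(N^{-5/2})$ there. Using (9) at later times, we obtain

$$S_u-S_{u'}=S_c-S_{c'}+O(N^{-2})\quad\text{on }[0,s_1].$$

Expression (8) is uniformly Lipschitz in $(\Delta_n,\Delta_{n+1})$ on the strip $|\Delta_{n+1}-\Delta_n|\le4$. Hence $R_y([0,s_1))=D+O(1)$.

**Step 3: The state $y$ after $s_1$.** Let $t^*>s_1$ be the first time at which the nondecreasing function $S_x(t)+t$ reaches $s_1$. By (10), $\int_{s_1}^{t^*}|V_u+1|=O(1)$.

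After $t^*$, (10) shows that the partial integrals of $V_u-V_x$ are $O(1)$. Its positive part is at most $V_c+1$, whose integral after $s_1$ is $O(1)$. Therefore $\int_{t^*}^\infty|V_u-V_x|=O(1)$.

The same bounds hold for $u'$, so $\int_{s_1}^\infty|V_u-V_{u'}|=O(1)$. Lemma A.2(a) now gives $R_y([s_1,\infty))=O(1)$ and

$$S_y(t)=\max\{S_x(t),\,s_1-t\}-D+O(1)\qquad(t\ge s_1).\tag{11}$$

**Step 4: The trap conditions.** By (9), the game $y$ has property (i). The observation and Lemma A.2(b) give $R_v([0,s_1])=O(1)$. After $s_1$, the child $x_{150N}$ is straight. Thus $S_v=\min\{S_y,S_{x_{150N}}\}+O(1)$ at all times. Letting $t\to\infty$ in (11) gives $\tau(v)=\tau+D+O(1)$.

Moreover, $S_v(t)\le-t/10+O(1)$ on $[0,0.8\tau]$. For $t\le120N$ this follows from (5) for $x_{150N}$. For larger $t$ it follows from (11) and (5) for $x$.

Let $x^+$ be obtained from $v$ by the constant number of resignation steps in Lemma C.2(c). Then $\tau^+=\tau(x^+)=\tau+D+O(1)$. Condition (T1) holds because $0.6\tau^+\le0.8\tau$.

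Now let $t\ge0.6\tau^+$. Each added resignation move trails by at least $2t-\tau^+\ge t/3$. The moves $c$ and $c'$ trail $x$ by at least $2t-\tau-s_1-O(1)\ge t/7$. So the play reaches $x$ or $x_{150N}$ except with probability $O(e^{-t/(14\beta)})$. Both are traps, and hence

$$1-V_{x^+}(t)\le\tau t^{-3}+O(e^{-t/(14\beta)})\le\tau^+t^{-3}.$$

This proves (T2). ∎

### C.4 Proof of Theorem 5.2

**Step 1: One stage.** By Lemma C.5, $D\ge\eta T$ for a constant $\eta>0$. Put $k=\lceil\ln T/\ln\ln T\rceil$ and $T'=\eta kT$. For large $T$ we have $T'/25\ge T$.

Given $z\in[T'/25,T']$, choose an integer $i\in[0,k]$ with $z-iD\in[1500N,\,1500N+D)$. Let $C$ bound the error term in Lemma C.6. Start from the trap $x_{z-iD-Ck-b}$, whose index lies in $[1000N,2000N]$, and apply Lemma C.6 to it $i$ times. The result is a trap with $\tau\in[z-2Ck-b,\,z]$. By Lemma C.2(a) and (b), a further $O(k)$ resignation steps give a trap with $\tau\in[z,z+b]$. Therefore the pair

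$$\big(h+(1+9/d)\log_mT+O(k),\ \ \eta kT\big)$$

is attained.

**Step 2: Iteration.** Repeat Step 1, starting from a sufficiently large constant $T$. Lemma A.3 applies with $l_i=\ln T_i$ and $\kappa=(1+9/d)/\ln m$. For all large $H$, it gives an alternating trap $x$ of length at most $H-2$ with

$$\ln\tau(x)\ge(1-o(1))\sqrt{\frac{H\ln H\,\ln m}{1+9/d}}.$$

No constant depends on $\alpha$, and $d$ is arbitrary. We may therefore take $\tau(x)\ge F(H)^{1-o(1)}$, uniformly in $\alpha$.

**Step 3: The final game.** Consider $x\vee(-x)$. The move to $x$ wins and the move to $-x$ loses. For $n\le0.4\tau(x)$ we have $t_n\le0.8\tau(x)$, so (5) gives $S_x(t_n)\le-n/10$. Hence, in process (2),

$$\pi_n(x)=\frac1{1+e^{-2S_x(t_n)/\theta_n}}\le\frac1{1+e^{n/(10\beta)}}.$$

Processes (1) and (2) agree for $n\le\beta/(2\alpha)$, which completes the proof. ∎
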